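\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{geometry}
\newcommand{\diag}{\ensuremath{\mathrm{diag}}}
\newcommand{\Rank}{\ensuremath{\mathrm{Rank}}\,}
\newcommand{\Ima}{\ensuremath{\mathrm{Im}}\,}
\newcommand{\Ker}{\ensuremath{\mathrm{Ker}}\,}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large{\textbf{A Short Proof of the SVD-like Decomposition Used in the Realization of Linear Quantum Stochastic Systems}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer function of a Linear Quantum Stochastic System (LQSS) is easier to realize once static networks have brought its coupling matrix to a canonical form. Grivopoulos and Petersen obtained such a form, an analog of the singular value decomposition with Bogoliubov factors, for every doubled-up matrix $N$ such that $N^{\flat}N$ is semisimple and has the same kernel as $N$. In this work, we give a short, self-contained proof of their theorem under exactly these assumptions. We observe that its three kinds of blocks are instances of a single map, $(a,b)\mapsto(pa,qb)$, on a real or complex plane. One inductive step, the same for all nonzero eigenvalues, splits this map off the domain and the target together. No canonical form theorem is used. An example illustrates the construction.
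\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Quantum Stochastic Systems (LQSSs) model optical cavities, parametric amplifiers, and the networks built from them \cite{njd09,gjn10}. To use such a system, for instance as a coherent controller, one must assemble it from basic devices. Often it is enough to reproduce its transfer function. Cascades of cavities achieve this for passive systems \cite{pet11,nur10}, and for generic active ones \cite{ngp16}. Grivopoulos and Petersen \cite{gp15} proposed a different scheme, also presented in \cite{gnp16}, in which static networks simplify the coupling matrix $N$ and feedback supplies the Hamiltonian. It rests on their Theorem 3: if $N^{\flat}N$ is semisimple and $\Ker N^{\flat}N=\Ker N$, then $N=V\hat{N}W^{\flat}$, with $V$ and $W$ Bogoliubov and $\hat{N}$ made of explicit one-mode and two-mode blocks.

The proof in \cite{gp15} starts from the canonical form of a self-adjoint matrix in an indefinite inner product space \cite{glr83}. It uses the uniqueness of that form to match eigenvectors with their conjugates, builds $W$ by separate computations for real and non-real eigenvalues, and then constructs and completes $V$. The real version of the problem had been studied earlier. Wolf \cite{wol08} found a normal form under symplectic equivalence for nonsingular square matrices, with Jordan blocks allowed. His argument is brief, but it quotes the symplectic normal form of skew-Hamiltonian matrices \cite{fmmx99,wat05}, the factorization of a matrix into two symmetric ones, and the real Jordan form. Mehl, Mehrmann, and Xu \cite{mmx09} derived a much more extensive classification, of arbitrary rectangular matrices together with two symmetric or skew-symmetric forms. The related polar decompositions of \cite{ter19}, for nonsingular square matrices, rely on existence theorems for structured square roots.

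In this work, we prove the theorem of \cite{gp15} from the definitions, by one induction on the dimension. Let $\lambda\neq0$ be an eigenvalue, and let $K$ be $\mathbb{R}$ or $\mathbb{C}$ according to whether $\lambda$ is real or not. The corresponding block turns out to be the map $(a,b)\mapsto(pa,qb)$ on $K^2$, where $pq=\lambda$. Two suitably chosen vectors span a copy of $K^2$ in the domain, their images span a copy in the target, and both copies split off. The type of $\lambda$ plays no part in this step. It matters only when the block is written in coordinates.

The theorem is not new, and the ingredients of the proof are classical. Splitting off one singular value at a time goes back to Jordan, see \cite{ste93}. Pairing an isotropic cyclic subspace with a dual one is the standard method for pairs of alternating forms \cite{sch76,wat05}. The argument closest to ours is that of Kozlov \cite[Section 2]{koz11}, for a self-adjoint operator on one symplectic space over an algebraically closed field. Treating the kernel of an irreducible polynomial in an operator as a space over an extension field is also a familiar device \cite{mil69}. The passage to real matrices is taken from \cite{gp15}, and obtaining one symplectic factor from the other by division occurs in both \cite{wol08} and \cite{gp15}. Our contribution is the uniform description of the blocks, and the short proof that it permits.

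Section \ref{sec:background} fixes the notation and recalls the model. Section \ref{sec:canonical} states the decomposition in its complex and real versions, and contains an example and some remarks. The complete proof is in the Appendix.

\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}
\label{sec:notation}

\begin{enumerate}
\item The entrywise conjugate, the transpose, and the conjugate transpose of a matrix $X$ are $X^{\#}$, $X^{\top}$, and $X^{\dag}$. Real and imaginary parts are written $\Re$ and $\Im$, while $\Ima X$ is the image of $X$. We set
\[ J_{2k}=\begin{pmatrix} I_k&0\\0&-I_k\end{pmatrix},\qquad
\JJ_{2k}=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix},\qquad
\sigma_2=-\imath\JJ_2 . \]

\item A complex $2m\times2n$ matrix is \emph{doubled-up} if it has the form $N=\bigl(\begin{smallmatrix}N_1&N_2\\N_2^{\#}&N_1^{\#}\end{smallmatrix}\bigr)$. We write $N^{\flat}=J_{2n}N^{\dag}J_{2m}$. A square doubled-up matrix $V$ with $V^{\flat}V=I$ is \emph{Bogoliubov}. For a real $2m\times2n$ matrix $X$, we write $X^{\sharp}=-\JJ_{2n}X^{\top}\JJ_{2m}$. A square real matrix $V$ with $V^{\sharp}V=I$ is \emph{symplectic}.

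\item An operator is \emph{semisimple} if it is diagonalizable over $\mathbb{C}$. This property passes to polynomials in the operator and to its restrictions to invariant subspaces. The kernel and the image of a semisimple operator are complementary.

\item A \emph{symplectic space} is a finite-dimensional real vector space $E$ with a nondegenerate alternating bilinear form, always denoted by $\omega$. On $\mathbb{R}^{2k}$, we take $\omega(u,v)=u^{\top}\JJ_{2k}v$. By nondegeneracy, every linear functional on $E$ equals $\omega(\cdot,y)$ for some $y$. If $\omega$ is nondegenerate on a subspace $E_1$, then $E=E_1\oplus E_1^{\perp}$, and $E_1^{\perp}$ is symplectic too. A linear map that preserves $\omega$ is injective, and its image is such a subspace.

\item A basis $e_1,\ldots,e_k,f_1,\ldots,f_k$ is \emph{symplectic} if $\omega$ has the matrix $\JJ_{2k}$ in it. Such bases always exist: choose $e_1,f_1$ with $\omega(e_1,f_1)=1$, and continue in their orthogonal complement. A matrix is symplectic exactly when its columns form a symplectic basis of $\mathbb{R}^{2k}$.
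\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}

A LQSS with $n$ modes and $m$ inputs is specified by a Hermitian doubled-up Hamiltonian matrix $M^{2n\times2n}$, a doubled-up coupling matrix $N^{2m\times2n}$, and a Bogoliubov scattering matrix $S^{2m\times2m}$ \cite{gjn10,gp15}. Its transfer function is
\[ G(s)=\Big[I-N\big(sI+\imath J_{2n}M+\tfrac12N^{\flat}N\big)^{-1}N^{\flat}\Big]S . \]
If $N=V\hat{N}W^{\flat}$ with $V$ and $W$ Bogoliubov, substitution gives $G(s)=V\hat{G}(s)\,(V^{\flat}S)$. Here, $\hat{G}$ belongs to the reduced system with Hamiltonian matrix $W^{\dag}MW$, coupling matrix $\hat{N}$, and scattering matrix $I$. The two outer factors are static networks. One therefore wants $\hat{N}$ to be as simple as possible.

\section{Canonical Form of the Coupling Matrix}
\label{sec:canonical}

We begin with the decomposition itself, which is \cite[Theorem 3]{gp15} with the convention on multiplicities made explicit.

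\begin{theorem}\label{thm:bog}
Let $N$ be a $2m\times2n$ doubled-up matrix such that $\cN=N^{\flat}N$ is semisimple and $\Ker\cN=\Ker N$. Then the nonzero eigenvalues of $\cN$ have even multiplicities. Repeating each one half as often as its multiplicity, list the positive ones as $\lambda_1^+,\ldots,\lambda_{r_+}^+$, the negative ones as $\lambda_1^-,\ldots,\lambda_{r_-}^-$, and those with positive imaginary part as $\lambda_1^c,\ldots,\lambda_{r_c}^c$. Put $r=r_++r_-+2r_c$, and
\begin{equation}\label{eq:alphabeta}
\alpha_i=\sqrt{\frac{|\lambda_i^c|+\Re\lambda_i^c}{2}},\qquad
\beta_i=\frac{\Im\lambda_i^c}{\sqrt{2\big(|\lambda_i^c|+\Re\lambda_i^c\big)}} .
\end{equation}
Then $r\leq\min\{m,n\}$, and $N=V\hat{N}W^{\flat}$ for some Bogoliubov matrices $V$ and $W$. The matrix $\hat{N}$ is doubled-up, with $m\times n$ blocks $\hat{N}_l=\bigl(\begin{smallmatrix}\bar{N}_l&\mathbf{0}\\\mathbf{0}&\mathbf{0}\end{smallmatrix}\bigr)$, $l=1,2$, whose $r\times r$ corners are
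\begin{align*}
\bar{N}_1&=\diag\Big(\sqrt{\lambda_1^+},\ldots,\sqrt{\lambda_{r_+}^+},\ 0_{r_-\times r_-},\ \alpha_1I_2,\ldots,\alpha_{r_c}I_2\Big),\\
\bar{N}_2&=\diag\Big(0_{r_+\times r_+},\ \sqrt{|\lambda_1^-|},\ldots,\sqrt{|\lambda_{r_-}^-|},\ -\beta_1\sigma_2,\ldots,-\beta_{r_c}\sigma_2\Big).
\end{align*}
\end{theorem}

We shall deduce it from its real version, \cite[Theorem 6]{gp15}.

\begin{theorem}\label{thm:symp}
Let $X$ be a real $2m\times2n$ matrix such that $\cX=X^{\sharp}X$ is semisimple and $\Ker\cX=\Ker X$. Then the nonzero eigenvalues of $\cX$ have even multiplicities. List them, and define $r$, $\alpha_i$, and $\beta_i$, as in Theorem \ref{thm:bog}. Then $r\leq\min\{m,n\}$, and $X=V\hat{X}W^{\sharp}$ for some symplectic matrices $V$ and $W$. Here, $\hat{X}=\bigl(\begin{smallmatrix}\hat{X}_1&\hat{X}_2\\\hat{X}_2&\hat{X}_3\end{smallmatrix}\bigr)$ has $m\times n$ blocks $\hat{X}_l=\bigl(\begin{smallmatrix}\bar{X}_l&\mathbf{0}\\\mathbf{0}&\mathbf{0}\end{smallmatrix}\bigr)$, with
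\begin{align*}
\bar{X}_1&=\diag\Big(\sqrt{\lambda_1^+},\ldots,\sqrt{\lambda_{r_+}^+},\ \sqrt{|\lambda_1^-|},\ldots,\sqrt{|\lambda_{r_-}^-|},\ \alpha_1I_2,\ldots,\alpha_{r_c}I_2\Big),\\
\bar{X}_2&=\diag\Big(0_{(r_++r_-)\times(r_++r_-)},\ \beta_1\JJ_2,\ldots,\beta_{r_c}\JJ_2\Big),\\
\bar{X}_3&=\diag\Big(\sqrt{\lambda_1^+},\ldots,\sqrt{\lambda_{r_+}^+},\ -\sqrt{|\lambda_1^-|},\ldots,-\sqrt{|\lambda_{r_-}^-|},\ \alpha_1I_2,\ldots,\alpha_{r_c}I_2\Big).
\end{align*}
\end{theorem}

Both theorems are proved in the Appendix. The proof is constructive, as the following example shows.

\begin{example}
Let $X=\diag(I_2,\,3I_2+4\JJ_2)$. Then $\cX=3I_4+4\,\diag(-\JJ_2,\JJ_2)$ has the double eigenvalue $\lambda=3+4\imath=(2+\imath)^2$. We make $\mathbb{R}^4$ a complex vector space by letting $\lambda$ act as $\cX$, so that $\imath$ acts as $\diag(-\JJ_2,\JJ_2)$. The vectors $x=(1,0,0,0)^{\top}$ and $y=(0,0,1,0)^{\top}$ satisfy $\omega(x,y)=1$ and $\omega(\imath x,y)=0$. The proof then prescribes $W=[\,x,\ -\imath y,\ y,\ -\imath x\,]$ and $V=XW\hat{X}^{-1}$, that is,
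\[ W=\begin{pmatrix}1&0&0&0\\0&0&0&-1\\0&0&1&0\\0&1&0&0\end{pmatrix},\quad
\hat{X}=\begin{pmatrix}2&0&0&1\\0&2&-1&0\\0&1&2&0\\-1&0&0&2\end{pmatrix},\quad
V=\frac15\begin{pmatrix}2&0&0&-1\\-1&0&0&-2\\0&5&10&0\\0&10&-5&0\end{pmatrix}. \]
\end{example}

We close this section with three remarks.
\begin{enumerate}
\item Both assumptions are necessary for this form. Indeed, $\hat{X}^{\sharp}\hat{X}$ is semisimple and has the same rank $2r$ as $\hat{X}$, and these properties survive multiplication of $\hat{X}$ by symplectic matrices on either side.

\item Since the proof takes place in real spaces, the doubled-up structure of the factors in Theorem \ref{thm:bog} is automatic. Eigenvectors never have to be matched with their conjugates, and no signs have to be tracked. The proof also needs no orthogonality relations between complex eigenspaces, no separate treatment of repeated eigenvalues, and no normal form for $\cX$.

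\item The realization is completed as in \cite[Section 4]{gp15}, where $\hat{N}$ is implemented with cavities and beam splitters. Let $M_0$ be the Hamiltonian matrix of these devices. Give each mode an extra passive port with coefficient $\kappa$, and put $Y=(2\imath/\kappa)J_{2n}(W^{\dag}MW-M_0)$. We take $\kappa$ large enough for $I+Y$ to be invertible. As $Y$ is doubled-up and $Y^{\flat}=-Y$, the matrix $R=(Y-I)(Y+I)^{-1}$ is Bogoliubov. Closing the extra ports through $R$ changes the drift matrix by $-\frac{\kappa}{2}I-\kappa(I-R)^{-1}R=-\frac{\kappa}{2}Y$, which replaces $M_0$ by $W^{\dag}MW$.
\end{enumerate}

\section*{Appendix}

We prove Theorems \ref{thm:bog} and \ref{thm:symp} using only the facts listed in Subsection \ref{sec:notation}. Two definitions are needed.

\begin{enumerate}
\item For a linear map $X:E\to F$ between symplectic spaces, let $\cX$ be the unique operator on $E$ such that
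\begin{equation}\label{eq:basic}
\omega(\cX u,v)=\omega(Xu,Xv)=\omega(u,\cX v),\qquad u,v\in E .
\end{equation}
The second equality defines $\cX$, and the first follows by exchanging $u$ and $v$. For a matrix $X$, this operator is $X^{\sharp}X$.

\item For $\lambda\neq0$ with $\Im\lambda\geq0$, let $K=\mathbb{R}[\lambda]$, which is $\mathbb{R}$ or $\mathbb{C}$. We regard $K^2$ as a real symplectic space, with
\[ \omega\big((a,b),(a',b')\big)=\Re(ab'-a'b). \]
Write $\lambda=pq$ in $K$, taking $p=-q=\sqrt{|\lambda|}$ if $\lambda<0$, and $p=q=\sqrt{\lambda}$ (the principal root) otherwise. The \emph{block} of $\lambda$ is the invertible map $D_\lambda(a,b)=(pa,qb)$. It satisfies
\begin{equation}\label{eq:block}
\omega(D_\lambda\xi,D_\lambda\eta)=\omega(\xi,\lambda\eta),\qquad \xi,\eta\in K^2 .
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem:split}
Let $X:E\to F$ be a linear map between symplectic spaces, with $\cX$ semisimple and $\Ker\cX=\Ker X$. Then there are orthogonal decompositions into symplectic subspaces,
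\[ E=E_1\oplus\cdots\oplus E_k\oplus E_0,\qquad F=F_1\oplus\cdots\oplus F_k\oplus F_0, \]
such that $XE_0=0$, and such that for each $j\geq1$, suitable $\omega$-preserving identifications of $E_j$ and $F_j$ with $\mathbb{R}[\lambda_j]^2$ turn $X|_{E_j}$ into a block $D_{\lambda_j}$ and $\cX|_{E_j}$ into multiplication by $\lambda_j$.
\end{lemma}

\noindent\textbf{Proof:} We use induction on $\dim E$. If $X=0$, take $k=0$. Otherwise $\cX\neq0$ by the kernel assumption, so the semisimple operator $\cX$ has an eigenvalue $\lambda\neq0$ with $\Im\lambda\geq0$.

Let $h$ be the minimal polynomial of $\lambda$ over $\mathbb{R}$, and let $U=\Ker h(\cX)\neq0$. By (\ref{eq:basic}), $U$ is orthogonal to $\Ima h(\cX)$. These two subspaces are complementary by semisimplicity, so $\omega$ is nondegenerate on $U$. We make $U$ a vector space over $K=\mathbb{R}[\lambda]$ by letting $\lambda$ act as $\cX$. For $c\in K$ and $u,v\in U$, equation (\ref{eq:basic}) gives
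\[ \omega(cu,v)=\omega(u,cv),\qquad\text{and hence}\qquad \omega(cu,u)=-\omega(cu,u)=0 . \]
Pick $x\neq0$ in $U$. The real linear functional $cx\mapsto\Re c$ on $Kx$ extends to $U$, so some $y\in U$ satisfies $\omega(cx,y)=\Re c$ for all $c\in K$. Define real linear maps $P:K^2\to E$ and $Q:K^2\to F$ by
\[ P(a,b)=ax+by,\qquad Q=XPD_\lambda^{-1}. \]
Then $XP=QD_\lambda$ and $\cX P\xi=P(\lambda\xi)$. Both maps preserve $\omega$, because
\[ \omega(ax+by,\,a'x+b'y)=\omega(ab'x,y)-\omega(a'bx,y)=\Re(ab'-a'b), \]
and, by (\ref{eq:basic}) and (\ref{eq:block}),
\[ \omega(QD_\lambda\xi,QD_\lambda\eta)=\omega(P\xi,\cX P\eta)=\omega(\xi,\lambda\eta)=\omega(D_\lambda\xi,D_\lambda\eta). \]
Thus $E_1=\Ima P$ and $F_1=\Ima Q=XE_1$ are the first summands, with $\lambda_1=\lambda$.

If $u\in E_1^{\perp}$ and $v\in E_1$, then $\cX v\in E_1$, so all three terms of (\ref{eq:basic}) vanish. Hence $\cX E_1^{\perp}\subseteq E_1^{\perp}$ and $XE_1^{\perp}\subseteq F_1^{\perp}$. The operator attached to the restriction $X:E_1^{\perp}\to F_1^{\perp}$ is therefore $\cX|_{E_1^{\perp}}$. It inherits both assumptions, and the induction hypothesis supplies the remaining summands.~$\blacksquare$

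\medskip
What remains is to write the lemma in coordinates.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:symp}:} Apply Lemma \ref{lem:split} to $X:\mathbb{R}^{2n}\to\mathbb{R}^{2m}$. Multiplication by $\lambda$ on $K^2$, viewed as a real operator, has $\lambda$ as a double eigenvalue, together with its conjugate if $\lambda$ is not real. So the nonzero eigenvalues of $\cX$ have even multiplicities, and $\lambda_1,\ldots,\lambda_k$ is the list in the theorem, after reordering. The spaces $E_1\oplus\cdots\oplus E_k$ and $F_1\oplus\cdots\oplus F_k$ have dimension $2r$, whence $r\leq\min\{m,n\}$.

For real $\lambda$, the standard basis of $\mathbb{R}^2$ is symplectic, and $D_\lambda$ has the matrix $\sqrt{|\lambda|}\,\diag(1,\pm1)$, with the sign of $\lambda$. For non-real $\lambda$, a symplectic basis of $\mathbb{C}^2$ is
\[ e_1=(1,0),\qquad e_2=(0,-\imath),\qquad f_1=(0,1),\qquad f_2=(-\imath,0). \]
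Multiplication by $\imath$ sends these vectors to $-f_2$, $f_1$, $-e_2$, and $e_1$, respectively. Since $D_\lambda$ is multiplication by $\sqrt{\lambda}=\alpha+\imath\beta$, with $\alpha$ and $\beta$ as in (\ref{eq:alphabeta}), its matrix is $\bigl(\begin{smallmatrix}\alpha I_2&\beta\JJ_2\\\beta\JJ_2&\alpha I_2\end{smallmatrix}\bigr)$.

Use these bases in $E_j$ and $F_j$ for $j\geq1$, and any symplectic bases in $E_0$ and $F_0$. On each side, list all the $e$-vectors in the order $j=1,\ldots,k,0$, followed by all the $f$-vectors in the same order. The two lists are the columns of symplectic matrices $W$ and $V$ with $XW=V\hat{X}$. Since $W^{-1}=W^{\sharp}$, the theorem follows.~$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:bog}:} The matrix $\Phi_{2k}=\frac{1}{\sqrt2}\bigl(\begin{smallmatrix}I_k&I_k\\-\imath I_k&\imath I_k\end{smallmatrix}\bigr)$ is unitary, and $\Phi_{2k}J_{2k}\Phi_{2k}^{\dag}=\imath\JJ_{2k}$. Consequently,
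\[ N\ \longmapsto\ X=\Phi_{2m}N\Phi_{2n}^{\dag}=
\begin{pmatrix}\Re(N_1+N_2)&-\Im(N_1-N_2)\\ \Im(N_1+N_2)&\Re(N_1-N_2)\end{pmatrix} \]
is a bijection from doubled-up matrices to real ones that respects products and turns $\flat$ into $\sharp$. It matches Bogoliubov with symplectic matrices, and $\cN$ with the similar matrix $\cX$. It also preserves rank, so $X$ satisfies the assumptions of Theorem \ref{thm:symp}. Pulling back $X=V\hat{X}W^{\sharp}$ gives a factorization of $N$ with Bogoliubov outer factors, whose middle factor has the blocks
\[ \hat{N}_1=\tfrac12(\hat{X}_1+\hat{X}_3),\qquad \hat{N}_2=\tfrac12(\hat{X}_1-\hat{X}_3)+\imath\hat{X}_2 . \]
As $\imath\JJ_2=-\sigma_2$, these are the blocks in the statement.~$\blacksquare$

\end{document}
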